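# When Zeroth-Order Adaptation Forgets Less: A Whole-Trajectory Shaping Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual adaptation takes many optimizer steps, and forgetting depends on where they end. Shu, Mu and Dai proved that one norm-matched zeroth-order (ZO) step mixes the retention curvature met by a first-order (FO) step with its isotropic average. We extend their identity to entire runs on nonconvex, time-varying losses. The ZO displacement equals the FO displacement, plus shaping noise with an explicit covariance, plus a feedback remainder. Under a pointwise trace-norm bound on the Hessians, we bound this remainder independently of the dimension, although the two runs may be very far apart. The mixing law therefore persists, with an effective query count. Our bound vanishes for one step and is optimal up to universal constants, both for nonconvex and for convex losses. We also compare the methods at equal new-task progress, where ZO incurs a Gaussian average of the historical loss around the FO endpoint. Further results cover single runs, finite differences and blockwise shaping.

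## 1 Introduction

A model trained on a new task tends to lose performance on earlier ones. The established remedies use information about the past, through parameter penalties [1], stored examples [2] or gradient constraints [3]. Forward-only training uses none, yet it has been reported to forget less than backpropagation [4, 5]. The closely related evolution strategies have been reported to forget more [6, 7].

Shu, Mu and Dai [8] explained the favorable case at the level of one step. Let $Z=q^{-1}\sum_{i\le q}z_iz_i^\top$ for independent standard Gaussian directions in $\mathbb R^d$, and let $P=\sqrt{q/(q+d+1)}\,Z$. Their main theorem states that every symmetric retention curvature $H$ satisfies

$$\mathbb E[P^\top HP]=(1-\tau)H+\tau\bar\lambda I,\qquad \tau=\frac d{q+d+1},\qquad \bar\lambda=\frac{\operatorname{tr}H}d. \tag{1}$$

At matched norm, ZO thus forgets less exactly when the incoming gradient has above-average retention curvature.

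This comparison needs both methods to receive the same gradient, which generally fails from the second step on. Smoothness alone does not repair it. The shaping noise has norm proportional to $\sqrt d$, so a Lipschitz estimate allows the gradients to differ by enough to overturn (1). Existing multi-step descriptions of this noise concern quadratic losses [7, 9], and dimension-free convergence theorems [10, 11] do not locate the ZO endpoint relative to the FO endpoint. Appendix A discusses this work.

Our results have four parts. First, we show that gradients barely respond to Gaussian noise whose covariance is chosen adaptively, provided the Hessian has small trace norm at each point. Second, we prove the mixing law and the forgetting gap for runs of any length, with (1) as the exact one-step case. Third, we determine the optimal size of the error for nonconvex and for convex losses. Fourth, we compare the runs at matched progress, without a quadratic model of the historical loss.

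## 2 Forgetting along an Adaptation Run

To compare endpoints, we let each method evaluate gradients at its own iterates. Throughout, $d\ge2$, $\|U\|_{L^p}=(\mathbb E\|U\|^p)^{1/p}$, $\|\cdot\|_*$ is the trace norm, and $C$ denotes a universal constant that may change between occurrences.

### 2.1 From One Step to Two Trajectories

Fix incoming losses $f_0,\dots,f_{T-1}$ and step sizes $\eta_t>0$. The losses may come from different tasks. Shared random minibatches are covered by conditioning on them. From a common point $\phi_0=\theta_0$, run

$$\begin{aligned}\phi_{t+1}&=\phi_t-\eta_tg_t, & g_t&=\nabla f_t(\phi_t) &&\text{(FO)},\\ \theta_{t+1}&=\theta_t-\eta_tZ_tG_t, & G_t&=\nabla f_t(\theta_t) &&\text{(ZO)},\end{aligned}$$

where the $Z_t$ are independent copies of $Z$. Using $P$ in place of $Z$ only rescales the step sizes.

The displacements $m=\phi_T-\phi_0$ and $\Delta=\theta_T-\theta_0$ satisfy

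$$\Delta=m+\xi+b,\qquad \xi=-\sum_t\eta_t(Z_t-I)G_t,\qquad b=-\sum_t\eta_t(G_t-g_t). \tag{2}$$

We call $\xi$ the *shaping noise* and $b$ the *feedback*. As in [8], a displacement $x$ causes quadratic damage $\mathcal Q(x)=\frac12x^\top Hx$.

### 2.2 Curvature and Amplification

For $r\ge1$, let $\mathcal S(L,r)$ be the class of $C^2$ functions $h$ with

$$\|\nabla^2h(x)\|_{\rm op}\le L,\qquad \|\nabla^2h(x)\|_*\le rL\qquad\text{for all }x.$$

Every $L$-smooth $C^2$ function qualifies with $r=d$. The curved directions may change from point to point. For example, $\log\sum_ie^{x_i}$ lies in $\mathcal S(1,1)$, while any single matrix dominating all its Hessians has trace at least $d/4$.

**Assumption 2.1 (Run comparison).** The loss $f_0$ is differentiable, $f_t\in\mathcal S(L,r)$ for $t\ge1$, and $m\ne0$.

This assumption is in force unless we say otherwise. The sensitivity of the FO run is measured by

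$$\Gamma=L\sum_{t=1}^{T-1}\eta_t\prod_{u=t+1}^{T-1}\rho_u,\qquad \rho_u=\max\{1,\operatorname{Lip}(\mathrm{id}-\eta_u\nabla f_u)\}.$$

We have $\Gamma\le e^{L\sum_t\eta_t}-1$, and $\Gamma=0$ when $T=1$. Call the run *convex* if $f_t$ is convex and $\eta_tL\le1$ for all $t\ge1$. In that case $\Gamma=L\sum_{t\ge1}\eta_t$.

## 3 Calibrating the ZO Run

The two random terms in (2) need different tools. The shaping noise has an exact covariance, which fixes the norm-matching factor. The feedback depends on how gradients respond to that noise.

### 3.1 From Shaping Noise to an Effective Query Count

Put

$$R_t=\frac{\eta_t^2}q\mathbb E[G_tG_t^\top],\qquad v_t=\operatorname{tr}R_t,\qquad R=\sum_tR_t,\qquad v=\sum_tv_t.$$

The FO counterpart of $v$ is $\sigma^2=q^{-1}\sum_t\eta_t^2\|g_t\|^2$. Both are positive because $m\neq0$.

**Lemma 3.1 (Accumulated Shaping Noise).** *We have $\mathbb E\xi=0$ and $\mathbb E[\xi\xi^\top]=R+vI$. If $f_t=f\in\mathcal S(L,r)$ and $\eta_t=\eta$ for all $t$, then*

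$$\Big|v-\frac\eta q\big(f(\theta_0)-\mathbb Ef(\theta_T)\big)\Big|\le\frac{\eta L(q+r+2)}{2q}\,v.$$

For small steps, the variance per coordinate is therefore proportional to the decrease of the incoming loss. The lemma also gives $\mathbb E\|m+\xi\|^2=\kappa_T\|m\|^2$, where we define

$$q_T=\frac{\|m\|^2}v,\qquad \kappa_T=\frac{q_T+d+1}{q_T},\qquad \tau_T=\frac d{q_T+d+1}.$$

We call $q_T$ the *effective query count*. It equals $q$ when $T=1$.

### 3.2 From Trace-Norm Curvature to Gradient Insensitivity

Up to a scalar multiple of the gradient, each increment of $\xi$ is conditionally Gaussian. Its variance depends on all earlier increments, so the sum is not Gaussian. The next lemma permits arbitrary dependence of this kind.

**Lemma 3.2 (Insensitivity to Adaptive Gaussian Noise).** *Let $(\mathcal F_t)$ be a filtration. For $0\le t<T$, let $X_t$ be $\mathcal F_{t+1}$-measurable with conditional law $\mathcal N(0,\Sigma_t)$ given $\mathcal F_t$. Put $V=\|\sum_t\Sigma_t\|_{\rm op}$. For all $h\in\mathcal S(L,r)$ and $x\in\mathbb R^d$,*

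$$\Big\|\nabla h\Big(x+\sum_tX_t\Big)-\nabla h(x)\Big\|_{L^2}\le22L\sqrt{r\,\mathbb EV}.$$

The Lipschitz estimate would give $L\sqrt{d\,\mathbb EV}$. Replacing $d$ by $r$ is what allows two distant trajectories to be compared.

## 4 When ZO Forgets Less: Shaping along a Run

We can now bound the feedback and read off how the whole displacement exposes retention curvature.

### 4.1 Expected Exposure of the Run

Define the normalized exposure and its predicted value by

$$M=\frac{\mathbb E[\Delta\Delta^\top]}{\kappa_T\|m\|^2},\qquad \bar M=(1-\tau_T)\frac{mm^\top+R}{\|m\|^2+v}+\tau_T\frac Id .$$

**Theorem 4.1 (Whole-Trajectory Mixing Law).** *Let $k=576\,r\Gamma^2$. For a convex run one may instead take $k=Cr\min\{\Gamma,\Gamma^2\}$. For every $d$, $q$ and $T$,*

$$\mathbb E\|b\|^2\le kv. \tag{3}$$

*Consequently, with $\omega=k/(q_T+d+1)$, every symmetric $H$ satisfies*

$$\big|\operatorname{tr}(HM)-\operatorname{tr}(H\bar M)\big|\le2\sqrt{\omega\operatorname{tr}(H^2\bar M)}+\omega\|H\|_{\rm op}. \tag{4}$$

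*Moreover, with $K=24\sqrt r+\sqrt k$ and $\epsilon=KL\big(q^{-1}\sum_{t\ge1}\eta_t^2\big)^{1/2}$,*

$$\max_t\|G_t-g_t\|_{L^2}\le KL\sqrt v,\qquad |\sqrt v-\sigma|\le\epsilon\sqrt v. \tag{5}$$

The feedback carries no more energy than $k$ of the $d$ noise coordinates. For fixed $r$ and $\Gamma$, the law becomes exact as $d\to\infty$, uniformly in the query count. The general bound needs no step-size restriction.

At $T=1$ we have $k=0$ and $\bar M=(1-\tau)g_0g_0^\top/\|g_0\|^2+\tau I/d$. Then (4) is identity (1) evaluated on $g_0$. Since $g_0$ is arbitrary, Theorem 4.1 contains [8, Theorem 4.1] with no added hypothesis.

When $\epsilon$ is small, (5) gives $q_T\approx\|m\|^2/\sigma^2$, which can be computed from the FO run alone. By Cauchy–Schwarz this ratio is at most $qT$, with equality when all FO steps are the same vector. Along such a run, mixing fades once the total query budget exceeds $d$, however small $q$ is.

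### 4.2 The FO–ZO Forgetting Gap of a Run

Following [8], we compare damage at matched squared displacement. Let

$$\mathcal Q^{\rm FO}=\mathcal Q(m),\qquad \mathcal Q^{\rm ZO}=\mathcal Q(\kappa_T^{-1/2}\Delta),\qquad \lambda=\frac{m^\top Hm}{\|m\|^2},\qquad \lambda'=\frac{\operatorname{tr}(HR)}v.$$

By (4) with $H=I$, the expected squared norms match to relative error $2\sqrt\omega+\omega$.

**Corollary 4.2 (Whole-Trajectory Forgetting Gap).** *For every symmetric $H$,*

$$\mathcal Q^{\rm FO}-\mathbb E\mathcal Q^{\rm ZO}=\frac{\|m\|^2}2\Big[\tau_T(\lambda-\bar\lambda)+\frac{\lambda-\lambda'}{q_T+d+1}+\mathcal E\Big],$$

*where $|\mathcal E|\le(2\sqrt\omega+\omega)\|H\|_{\rm op}$. If $H\succeq0$ and $H\neq0$, then also*

$$|\mathcal E|\le(2\sqrt{\omega_H}+\omega_H)\operatorname{tr}(H\bar M),\qquad \omega_H=\frac{k\|H\|_{\rm op}}{q_T\lambda+\operatorname{tr}H}.$$

The above-average-curvature criterion thus applies to the net FO displacement, up to the two displayed corrections. Both vanish at $T=1$, which recovers [8, Theorem 4.3]. The second bound is a relative error for the ZO damage. It is small if either $\operatorname{tr}H$ or $q_T\lambda$ is large compared with $k\|H\|_{\rm op}$. Appendix B treats single runs and positive smoothing radii.

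### 4.3 When Feedback Matters: Optimality and Quadratic Transport

The error in Theorem 4.1 cannot be removed, because incoming curvature amplifies or damps earlier noise.

**Proposition 4.3 (Optimality).** *Let $r$ be a positive integer.*

1. *For every $L>0$ and every step-size schedule, there are losses satisfying Assumption 2.1 for which (4) holds for all $q$ and $H$ only if $k\ge r\Gamma^2$.*
2. *For every $\Gamma>0$, there is a convex run for which (4) holds for all $q$ and $H$ only if $k\ge r\min\{\Gamma,\Gamma^2\}/18$.*

A known convex quadratic part of the loss can be handled exactly, at no cost in $r$. This matters for weight decay and parameter penalties, whose Hessians may have full rank.

**Theorem 4.4 (Transport through a Quadratic Part).** *For $t\ge1$, replace the condition $f_t\in\mathcal S(L,r)$ by*

$$f_t(x)=\tfrac12x^\top A_tx+h_t(x),\qquad 0\preceq\eta_tA_t\preceq2I,\qquad h_t\in\mathcal S(L,r).$$

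*Let $J_t=(I-\eta_{T-1}A_{T-1})\cdots(I-\eta_{t+1}A_{t+1})$, with $J_{T-1}=I$. Then (4) holds with $k=576r\Gamma^2$ and*

$$\bar M=\frac{mm^\top+\sum_tJ_t(R_t+v_tI)J_t^\top}{\kappa_T\|m\|^2}.$$

If every $h_t$ is affine, we may take $L=0$, and the formula is exact at every horizon.

## 5 From Matched Norm to Matched Progress

Rescaling $\Delta$ measures damage per unit of squared displacement, but it also shrinks what has been learned. We now compare the actual endpoints. Let $w\sim\mathcal N(0,I)$ and

$$\nu^2=\frac2{q^3\sigma^4}\sum_t\eta_t^4\|g_t\|^4.$$

For FO steps of equal length, $\nu^2=2/(qT)$.

**Theorem 5.1 (Gaussian Averaging at the FO Endpoint).** *If $\epsilon\le\frac12$, then every $h\in\mathcal S(L_h,r_h)$ satisfies*

$$\big|\mathbb Eh(\theta_T)-\mathbb Eh(\phi_T+\sigma w)\big|\le2K\sigma\|\nabla h(\phi_T)\|+L_h\sigma^2\big[44K\sqrt{r_h}+2K^2+(3\epsilon+\nu)r_h\big].$$

**Corollary 5.2 (Forgetting at Equal Progress).** *Take a constant step $\eta$ and let $N=qT\to\infty$, with $L$, $r$, $\eta T$ and $\max_t\|g_t\|$ bounded. Let $f\in\mathcal S(L,r)$ be the new-task loss. Let $\mathcal L\in\mathcal S(L,r_{\mathcal L})$ be the historical loss, with $r_{\mathcal L}=O(N)$. If both gradients at $\phi_T$ stay bounded, then uniformly in $d$,*

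$$\mathbb Ef(\theta_T)=f(\phi_T)+O(N^{-1/2}),\qquad \mathbb E\mathcal L(\theta_T)=\mathbb E\mathcal L(\phi_T+\sigma w)+O(N^{-1/2}).$$

The two runs learn equally well, while their forgetting can differ by order one. To this accuracy, ZO forgets less precisely when Gaussian averaging lowers the historical loss at $\phi_T$. By Jensen's inequality, this never happens for convex $\mathcal L$. For quadratic $\mathcal L$, the additional forgetting is $\frac12\sigma^2\operatorname{tr}H$. A gain at matched norm is therefore compatible with a loss at matched progress.

## 6 Conclusion

The one-step mixing identity extends to whole ZO runs, with the query count replaced by $q_T$. In the worst case, feedback is worth order $r\Gamma^2$ noise coordinates for nonconvex runs and order $r\min\{\Gamma,\Gamma^2\}$ for convex runs. Our results assume Gaussian directions, plain gradient steps and global curvature bounds. They do not cover Adam, and the numerical constants are not optimized.

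## References

[1] J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.

[2] S.-A. Rebuffi, A. Kolesnikov, G. Sperl, C. Lampert. iCaRL: Incremental classifier and representation learning. *CVPR*, 2017.

[3] D. Lopez-Paz, M. Ranzato. Gradient episodic memory for continual learning. *NeurIPS*, 2017.

[4] T. Feng et al. ZeroFlow: Overcoming catastrophic forgetting is easier than you think. *ICML*, 2025.

[5] W. Yu et al. More than memory savings: Zeroth-order optimization mitigates forgetting in continual learning. Preprint, 2025.

[6] I. Abdi et al. Evolutionary strategies lead to catastrophic forgetting in LLMs. arXiv:2601.20861.

[7] W. Hoy, B. Wang, X. Pan. Matching accuracy, different geometry: Evolution strategies vs GRPO in LLM post-training. arXiv:2604.01499.

[8] Y. Shu, J. Mu, Z. Dai. Why zeroth-order adaptation may forget less: A randomized shaping theory. arXiv:2605.10658.

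[9] M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669.

[10] S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907.

[11] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.

[12] Z. Li, B. Ying, Z. Liu, H. Yang. Learning dynamics of zeroth-order optimization: A kernel perspective. arXiv:2605.03373.

[13] S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

[14] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

[15] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

[16] E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 1982.

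[17] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[18] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[19] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

[20] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[21] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Related Work and Positioning

**Randomized Shaping.** The norm-matched comparison, identity (1) and the blockwise method RISE are due to Shu, Mu and Dai [8]. Li et al. [12] compare one ZO step with one FO step through a randomly projected tangent kernel. Both comparisons start from a common parameter value. Our subject is the feedback that appears after the parameters separate.

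**Multi-Step Dynamics.** The picture of a gradient-descent signal plus a random walk, and its connection to forgetting, is due to Hoy, Wang and Pan [7]. Their multi-step derivation treats flat losses and an Ornstein–Uhlenbeck surrogate on quadratics. Song et al. [9] analyze the exact ZO second-moment recursion on quadratics. The affine case of Theorem 4.4 amounts to unrolling such a recursion, and we do not claim it as new. Our contribution is a proof, with optimal error, for the actual ZO iteration on nonquadratic losses.

**Effective Dimension.** Malladi et al. [13] bound the Hessian near each iterate by a matrix of low effective rank. The pointwise trace-norm parameter comes from Yue et al. [14]. Akiyama [10] proves dimension-free convergence and finite-difference bounds under it, and Peng, Tang and Jia [11] give optimal randomized query complexities under related conditions. Akiyama's proof includes a version of our Lemma D.1, with a constant of order $rL$ in place of $\sqrt rL$. The square root is needed for the optimal dependence on $r$, and the adaptive Lemma 3.2 is needed to follow a run.

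**Proof Techniques.** We use Landau's interpolation argument and Lindeberg's replacement method. Completing a conditional variance to a constant is familiar from martingale limit theory [16]. The perturbation recursion is of the kind used in algorithmic stability [17].

## B Single Runs and Finite Differences

The main text concerns expectations at zero smoothing radius. Each restriction can be relaxed.

**Proposition B.1 (Damage of a Single Run).** *Let $\epsilon\le\frac12$, $H\succeq0$, $H\ne0$ and $\mathcal R^2=m^\top Hm+\sigma^2\operatorname{tr}H$. With probability at least $1-\delta$,*

$$\Big|\frac{\sqrt{\Delta^\top H\Delta}}{\mathcal R}-1\Big|\le\frac1{\sqrt\delta}\Big(\frac{3K\sigma\sqrt{\|H\|_{\rm op}}}{\mathcal R}+2\epsilon+\nu\Big).$$

The first term in parentheses is at most $3K\sqrt{\|H\|_{\rm op}/\operatorname{tr}H}$, and the dimension does not appear. By comparison, the one-step bound of [8, Proposition B.1] depends more mildly on $\delta$ but grows like $(d/q)^2$ when $q\ll d$.

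For $\mu>0$, the finite-difference run starts at $\theta_0$ and follows

$$\hat\theta_{t+1}=\hat\theta_t-\frac{\eta_t}q\sum_is_{t,i}z_{t,i},\qquad s_{t,i}=\frac{f_t(\hat\theta_t+\mu z_{t,i})-f_t(\hat\theta_t-\mu z_{t,i})}{2\mu}.$$

Let $\hat v=q^{-1}\sum_t\eta_t^2\mathbb Es_{t,1}^2$. Let $m^\mu$ be the FO displacement for the smoothed losses $f_t^\mu(x)=\mathbb Ef_t(x+\mu w)$.

**Proposition B.2 (Finite Smoothing).** *Suppose also $f_0\in\mathcal S(L,r)$. On an extended probability space, $\hat\theta_T-\theta_0=m^\mu+\hat\xi+\hat b$, where $\mathbb E\hat\xi=0$, $\mathbb E[\hat\xi\hat\xi^\top]=\hat vI$, and*

$$\mathbb E\|\hat b\|^2\le C(1+\Gamma)^2(r+\log d)\Big(\hat v+\frac{\mu^2rL^2}q\sum_t\eta_t^2\Big).$$

*In addition, $\|m^\mu-m\|\le\mu\sqrt{2r}\,(1+\Gamma)(1+\eta_0L)$.*

Under the trace-norm condition, finite differences thus cost only a logarithm of the dimension. The residual bound of [8, Lemma 3.1], which uses smoothness alone, is of order $L^2\mu^2d^3$.

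## C Blockwise Runs and RISE

RISE shapes each parameter block independently. Let block $i$ have dimension $d_i$ and use $q_i$ directions. Put $D=\operatorname{blkdiag}\big(\sqrt{q_i/(q_i+d_i+1)}\,I_i\big)$. With plain gradient steps, RISE and its scaled FO control are

$$\theta_{t+1}=\theta_t-\eta_tD\operatorname{blkdiag}(Z_{t,i})\,G_t,\qquad \phi_{t+1}=\phi_t-\eta_tDg_t.$$

Define $\Delta$ and $m$ from these runs, and $\Gamma$ from the maps $\mathrm{id}-\eta_tD\nabla f_t$. Set

$$R^{(i)}=\frac{\sum_t\eta_t^2\mathbb E[G_{t,i}G_{t,i}^\top]}{q_i+d_i+1},\qquad v^{(i)}=\operatorname{tr}R^{(i)}.$$

**Theorem C.1 (Blockwise Run Decomposition).** *We have $\Delta=m+\xi+b$, where $\mathbb E\xi=0$,*

$$\mathbb E[\xi\xi^\top]=\operatorname{blkdiag}\big(R^{(i)}+v^{(i)}I_i\big),\qquad \mathbb E\|b\|^2\le576r\Gamma^2\sum_iv^{(i)}.$$

At $T=1$ this gives [8, Theorem C.1]. For $H\succeq0$, centered noise can only increase expected damage. Any advantage of RISE over the scaled FO control must therefore come from $b$.

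## D Proofs

We first establish the calibration lemmas, then the feedback bound, and then its consequences. We use the following facts about a standard Gaussian vector $w$.

- **Poincaré inequalities** [19, 20]. We have $\operatorname{Var}F(w)\le\mathbb E\|\nabla F(w)\|^2$ and $\|F-\mathbb EF\|_{L^4}\le C\|\nabla F\|_{L^4}$.
- **Concentration** [20]. If $F$ is $\ell$-Lipschitz, then $\mathbb P(F>\mathbb EF+u)\le e^{-u^2/(2\ell^2)}$.
- **Transport** [18]. A random vector $z$ whose law has relative entropy $a$ with respect to $\mathcal N(0,I)$ can be coupled with $w$ so that $\mathbb E\|z-w\|^2\le2a$.

### D.1 Proof of Lemma 3.1

Fix a step and condition on the past. Let $u=G_t/\|G_t\|$, choosing any unit vector if $G_t=0$. Put $\Pi=I-uu^\top$, $\gamma_i=\langle u,z_{t,i}\rangle$ and $\chi_t=\sum_i\gamma_i^2$. With an auxiliary independent $\beta_t\sim\mathcal N(0,1)$, define

$$w_t=\beta_tu-\chi_t^{-1/2}\sum_i\gamma_i\Pi z_{t,i},\qquad a_t=\frac{\eta_t\sqrt{\chi_t}\,\|G_t\|}q.$$

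Given the past and the $\gamma_i$, the vector $w_t$ is standard Gaussian. Hence $\chi_t\sim\chi_q^2$ and $w_t$ are independent of each other and of the past. Direct substitution gives

$$-\eta_t(Z_t-I)G_t=-\eta_t(\chi_t/q-1)G_t+a_t\Pi w_t=X_t+Y_t, \tag{6}$$

where

$$X_t=a_tw_t,\qquad Y_t=-\eta_t\big(\chi_t/q-1+\sqrt{\chi_t}\,\beta_t/q\big)G_t.$$

Given the past and $\chi_t$, the vector $X_t$ has law $\mathcal N(0,a_t^2I)$. The $Y_t$ are martingale differences, and

$$\mathbb Ea_t^2=v_t,\qquad \mathbb E\|Y_t\|^2=3v_t. \tag{7}$$

Given the past, the middle expression in (6) has mean zero and covariance

$$\frac{\eta_t^2}q\big(2G_tG_t^\top+\|G_t\|^2\Pi\big)=\frac{\eta_t^2}q\big(G_tG_t^\top+\|G_t\|^2I\big).$$

Summing over $t$ proves the first claim.

For $h\in\mathcal S(L,r)$ and $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq sI$, Gaussian integration by parts gives

$$\Big|\frac{\mathrm d}{\mathrm d\alpha}\mathbb Eh(x+\sqrt\alpha X)\Big|=\frac12\big|\mathbb E\operatorname{tr}\big(\Sigma\nabla^2h(x+\sqrt\alpha X)\big)\big|\le\frac{rLs}2. \tag{8}$$

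The ZO step is $-\eta(\chi_t/q)G_t+a_t\Pi w_t$. Apply Taylor's inequality to the first term and (8) to the second. Since $\mathbb E\chi_t^2=q(q+2)$,

$$\big|\mathbb Ef(\theta_{t+1})-\mathbb Ef(\theta_t)+\eta\mathbb E\|G_t\|^2\big|\le\tfrac L2(q+2+r)v_t.$$

Sum over $t$ and multiply by $\eta/q$. ∎

### D.2 Proof of Lemma 3.2

**Lemma D.1 (Fixed Covariance).** *Let $h\in\mathcal S(L,r)$ and $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq sI$. Then*

$$\|\mathbb E\nabla h(x+X)-\nabla h(x)\|\le L\sqrt{2rs},\qquad \|\nabla h(x+X)-\nabla h(x)\|_{L^2}\le L\sqrt{3rs}.$$

*Proof.* By (8), the function $F(x)=\mathbb Eh(x+X)-h(x)$ satisfies $|F|\le rLs/2$. Its gradient is $2L$-Lipschitz. A central difference of radius $\ell$ in any unit direction gives

$$\|\nabla F(x)\|\le\frac{rLs}{2\ell}+L\ell.$$

Optimizing $\ell$ proves the first bound. Since $\|\nabla^2h\|_F^2\le rL^2$, the Poincaré inequality bounds the sum of the coordinate variances of $\nabla h(x+X)$ by $rL^2s$. Adding the squared bias proves the second bound. ∎

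**Lemma D.2 (Summation over Scales).** *Let $(\mathcal G_j)_{j\in\mathbb Z}$ be a filtration and let $V\ge0$ be integrable. Suppose $U_j\ge0$ is $\mathcal G_{j+1}$-measurable and $\mathbb E[U_j^2\mid\mathcal G_j]\le c^24^j\mathbf 1\{V>4^j\}$. Then*

$$\Big\|\sum_jU_j\Big\|_{L^2}\le\Big(2+\frac2{\sqrt3}\Big)c\sqrt{\mathbb EV}.$$

*Proof.* The conditional means sum to at most $c\sum_{4^j<V}2^j\le2c\sqrt V$. The centered terms are orthogonal, and their second moments sum to at most $c^2\mathbb E\sum_{4^j<V}4^j\le\frac43c^2\mathbb EV$. ∎

We now prove Lemma 3.2. Assume $\mathbb EV<\infty$ and write $\Xi_t=\sum_{i<t}X_i$.

*Bounded variance.* Suppose $V\le s$ almost surely, and allow $x$ to be $\mathcal F_0$-measurable. With an independent standard Gaussian $w$, put $X'=(sI-\sum_t\Sigma_t)^{1/2}w$. For each $u\in\mathbb R^d$, the process

$$\exp\Big(\mathrm i\langle u,\Xi_t\rangle+\tfrac12\sum_{j<t}u^\top\Sigma_ju\Big)$$

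is a bounded martingale. It follows that $\mathbb E[e^{\mathrm i\langle u,\Xi_T+X'\rangle}\mid\mathcal F_0]=e^{-s\|u\|^2/2}$, so $\Xi_T+X'$ has conditional law $\mathcal N(0,sI)$.

Apply Lemma D.1 at $x$ to $\Xi_T+X'$. Apply it again, given $\mathcal F_T$, at $x+\Xi_T$ to $X'$. The triangle inequality yields

$$\mathbb E\big[\|\nabla h(x+\Xi_T)-\nabla h(x)\|^2\mid\mathcal F_0\big]\le12rL^2s. \tag{9}$$

*General variance.* Let $V_t=\|\sum_{i<t}\Sigma_i\|_{\rm op}$ and $t_j=\max\{t\le T:V_t\le4^j\}$. These are stopping times, because $V_t$ is nondecreasing and $V_{t+1}$ is $\mathcal F_t$-measurable. Put

$$U_j=\|\nabla h(x+\Xi_{t_{j+1}})-\nabla h(x+\Xi_{t_j})\|.$$

This vanishes outside the event $\{t_j<T\}=\{V>4^j\}$, which lies in $\mathcal F_{t_j}$. The increments from $t_j$ to $t_{j+1}$, padded with zeros, are conditionally Gaussian with total covariance at most $4^{j+1}I$. Thus (9) gives

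$$\mathbb E[U_j^2\mid\mathcal F_{t_j}]\le48rL^24^j\mathbf 1\{V>4^j\}.$$

Almost surely, $\Xi_{t_j}=0$ for all sufficiently negative $j$ and $t_j=T$ for all sufficiently large $j$. Hence $\|\nabla h(x+\Xi_T)-\nabla h(x)\|\le\sum_jU_j$. Lemma D.2 finishes the proof, since $(2+2/\sqrt3)\sqrt{48}<22$. ∎

### D.3 A General Feedback Lemma

**Lemma D.3 (Feedback Bound).** *Let $F_t(x)=B_tx-\eta_tD\nabla h_t(x)$, where $B_t$ and $D$ are deterministic matrices of operator norm at most one, and $h_t\in\mathcal S(L,r)$ for $t\ge1$. From a common deterministic point, let*

$$\phi_{t+1}=F_t(\phi_t),\qquad \theta_{t+1}=F_t(\theta_t)+X_t+Y_t.$$

*Suppose the $X_t$ are as in Lemma 3.2 and $\mathbb E[Y_sY_t^\top]=0$ for $s\ne t$. Put $\xi_0=0$, $\xi_{t+1}=B_t\xi_t+X_t+Y_t$, and*

$$\Lambda=22\Big(r\sum_t\mathbb E\|\Sigma_t\|_{\rm op}\Big)^{1/2}+\Big(\sum_t\mathbb E\|Y_t\|^2\Big)^{1/2}.$$

*With $\Gamma$ computed from $\rho_t=\max\{1,\operatorname{Lip}F_t\}$, we have $\|\theta_T-\phi_T-\xi_T\|_{L^2}\le\Gamma\Lambda$.*

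*Proof.* Let $e_t=\nabla h_t(\phi_t+\xi_t)-\nabla h_t(\phi_t)$. The vector $\xi_t$ is a sum of deterministic contractions applied to the $X_s+Y_s$. Use Lemma 3.2 for the $X$-part. For the $Y$-part, use the Lipschitz bound and orthogonality. This gives

$$\|e_t\|_{L^2}\le L\Lambda. \tag{10}$$

The difference $b_t=\theta_t-\phi_t-\xi_t$ satisfies $b_1=0$ and

$$b_{t+1}=F_t(\phi_t+\xi_t+b_t)-F_t(\phi_t+\xi_t)-\eta_tDe_t.$$

Therefore

$$\|b_{t+1}\|\le\rho_t\|b_t\|+\eta_t\|e_t\|. \tag{11}$$

Iterating and using (10) proves the lemma. ∎

### D.4 Proof of Theorem 4.1

Apply Lemma D.3 to the splitting (6), with $B_t=D=I$ and $h_t=f_t$. By (7), $\Lambda=(22\sqrt r+\sqrt3)\sqrt v\le24\sqrt{rv}$. This proves (3) with $k=576r\Gamma^2$. Section D.5 proves the convex bound. The remaining claims follow from (3) for either choice of $k$.

Let $y=m+\xi$. By Lemma 3.1, $\mathbb E[yy^\top]=\kappa_T\|m\|^2\bar M$. Cauchy–Schwarz gives

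$$\big|\mathbb E[\Delta^\top H\Delta]-\mathbb E[y^\top Hy]\big|\le2\sqrt{kv}\,\|Hy\|_{L^2}+kv\|H\|_{\rm op}. \tag{12}$$

Dividing by $\kappa_T\|m\|^2=(q_T+d+1)v$ proves (4).

Bound (3) also holds for each initial segment of the run, so $\|b_t\|_{L^2}\le\sqrt{kv}$. Since $\|G_t-g_t\|\le\|e_t\|+L\|b_t\|$, estimate (10) gives the first part of (5). As $G_0=g_0$, we obtain

$$\frac1q\sum_t\eta_t^2\mathbb E\|G_t-g_t\|^2\le\epsilon^2v. \tag{13}$$

The triangle inequality now gives the second part. ∎

### D.5 The Convex Bound in Theorem 4.1

The general bound suffices for $\Gamma\le1$, so assume $\Gamma>1$. We first treat deterministic noise variances by integration by parts. We then reduce adaptive variances to exponentially many deterministic schedules.

*Step 1: grouping the steps.* Split $\{1,\dots,T-1\}$ into consecutive windows $I_1,\dots,I_n$. We require $L\sum_{t\in I_j}\eta_t$ to be at most $2$ for every window and at least $1$ for all but the last. Then $n\le2\Gamma$. Put $I_0=\{0\}$.

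For $j\ge1$, let $\Phi_j$ be the composition of the FO steps in $I_j$, and let $\Psi_j=\Phi_j-\mathrm{id}$. Each $\Phi_j$ is $1$-Lipschitz. Recursion (11), with the constant perturbation $\xi_t\equiv X$, and Lemma D.1 give

$$\|\Psi_j(x+X)-\Psi_j(x)\|_{L^2}\le2\sqrt{3r\alpha}\qquad\text{for }X\sim\mathcal N(0,\alpha I). \tag{14}$$

Realize the run using a standard Brownian motion $W$ in $\mathbb R^d$, independent of the $\chi_t$. Set $V_t=\sum_{i<t}a_i^2$ and $X_t=W(V_{t+1})-W(V_t)$. This determines $Y_t$, because $\beta_t=\langle u,w_t\rangle$ and $Y_t=0$ when $G_t=0$. Include all $\chi_t$ at time zero in the Brownian filtration $(\mathcal W_s)$. The $V_t$ are then stopping times, and the strong Markov property shows that the run has the correct law.

For a starting point $y$ and a nondecreasing schedule $S=(S_0,\dots,S_n)$, define

$$x_0=y+W(S_0),\qquad x_j=\Phi_j(x_{j-1})+W(S_j)-W(S_{j-1}).$$

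Put $y_n=\Phi_n\circ\dots\circ\Phi_1(y)$ and $\mathcal B(S)=x_n-y_n-W(S_n)$.

For the actual run, take $y=\phi_1$ and let $S_j$ be the sum of $a_t^2$ over $I_0\cup\dots\cup I_j$. Then $\mathbb ES_n=v$. Apply Lemma D.3 in each window, conditionally on the past. Together with (7), it shows that the ZO run follows the recursion for $x_j$ up to an $L^2$ error of $50(r\sum_{t\in I_j}v_t)^{1/2}$ in window $j$. Nonexpansiveness and Cauchy–Schwarz give

$$\|\theta_T-x_n\|_{L^2}\le50\sqrt{r(n+1)v}.$$

Since $b=(\theta_T-x_n)+\mathcal B(S)-\sum_tY_t$, it remains to prove

$$\mathbb E\|\mathcal B(S)\|^2\le Cr\Gamma\,\mathbb ES_n. \tag{15}$$

*Step 2: deterministic schedules.* Write the Brownian increments as $\sqrt{s_j}\,\zeta_j$, with independent standard Gaussian $\zeta_j$. Nonexpansiveness and independence give $\mathbb E\|x_n-y_n\|^2\le dS_n$.

The Jacobian $\mathcal J_j=\partial x_n/\partial x_j$ is a product of contractions $I-\eta_t\nabla^2f_t$. Telescoping the product gives $\|I-\mathcal J_j\|_*\le r\Gamma$. Gaussian integration by parts gives

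$$\mathbb E\langle x_n-y_n,W(S_n)\rangle=\sum_js_j\,\mathbb E\operatorname{tr}\mathcal J_j.$$

Expanding the square, the terms proportional to $d$ cancel:

$$\mathbb E\|\mathcal B(S)\|^2\le2\sum_js_j\,\mathbb E\operatorname{tr}(I-\mathcal J_j)\le2r\Gamma S_n.$$

Also, $\|\mathcal B(S)\|$ is a $2\sqrt{S_n}$-Lipschitz function of $(\zeta_0,\dots,\zeta_n)$.

*Step 3: bounded stopping times.* Suppose the $S_j$ are stopping times with $S_n\le s$. Round each upward to the nearest multiple $\hat S_j$ of $s/n$. There are at most $\binom{2n+1}n\le4^n$ possible rounded schedules $c$. Step 2, Gaussian concentration and a union bound give

$$\|\mathcal B(\hat S)\|_{L^2}\le\big\|\max_c\|\mathcal B(c)\|\big\|_{L^2}\le\sqrt{2r\Gamma s}+C\sqrt{ns}.$$

Put $\hat x_j=x_j+W(\hat S_j)-W(S_j)$. Both $x_j$ and $\hat S_j$ are $\mathcal W_{S_j}$-measurable. Given this $\sigma$-field, $\hat x_j-x_j$ is therefore isotropic Gaussian with variance at most $s/n$ per coordinate. Moreover, $\hat x_0=y+W(\hat S_0)$ and

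$$\hat x_j=\Phi_j(\hat x_{j-1})+W(\hat S_j)-W(\hat S_{j-1})-\big[\Psi_j(\hat x_{j-1})-\Psi_j(x_{j-1})\big].$$

By (14), each bracket has $L^2$ norm at most $2\sqrt{3rs/n}$. Since $\mathcal B(S)=\hat x_n-y_n-W(\hat S_n)$, nonexpansiveness gives $\|\mathcal B(S)-\mathcal B(\hat S)\|_{L^2}\le2\sqrt{3rns}$. Hence

$$\mathbb E\|\mathcal B(S)\|^2\le Cr\Gamma s. \tag{16}$$

This argument applies to every starting point and every final segment of the windows.

*Step 4: removing the bound.* For $i\in\mathbb Z$, let

$$U_i=\|\mathcal B(S\wedge4^{i+1})-\mathcal B(S\wedge4^i)\|.$$

This variable is $\mathcal W_{4^{i+1}}$-measurable and vanishes unless $S_n>4^i$.

Condition on $\mathcal W_{4^i}$ and suppose $S_n>4^i$. The first index $j_0$ with $S_{j_0}>4^i$ is then known. So is the whole chain with schedule $S\wedge4^i$, which receives no noise after index $j_0$. The difference defining $U_i$ is exactly the remainder $\mathcal B$ of a chain started at that chain's $j_0$-th state. This new chain is driven by $W(4^i+\cdot)-W(4^i)$, with stopping times $(S_j\wedge4^{i+1})-4^i$ for $j\ge j_0$.

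By (16), $\mathbb E[U_i^2\mid\mathcal W_{4^i}]\le Cr\Gamma4^i\mathbf 1\{S_n>4^i\}$. Continuity of $W$ gives $\mathcal B(S\wedge4^i)\to0$ as $i\to-\infty$, so $\|\mathcal B(S)\|\le\sum_iU_i$. Lemma D.2 proves (15). ∎

### D.6 Proof of Corollary 4.2

We have $\mathbb E\mathcal Q^{\rm ZO}=\frac12\|m\|^2\operatorname{tr}(HM)$ and

$$\operatorname{tr}(H\bar M)=\frac{q_T\lambda+\lambda'+d\bar\lambda}{q_T+d+1}.$$

The formula follows with $\mathcal E=\operatorname{tr}(H\bar M)-\operatorname{tr}(HM)$. For the first bound, use $\operatorname{tr}(H^2\bar M)\le\|H\|_{\rm op}^2$ in (4). For $H\succeq0$, use $\operatorname{tr}(H^2\bar M)\le\|H\|_{\rm op}\operatorname{tr}(H\bar M)$ and $\lambda'\ge0$. ∎

### D.7 Proof of Proposition 4.3

Fix a sufficiently large $d$. Take $\theta_0=0$, $f_0(x)=\langle g,x\rangle$ with $g\neq0$, and $f_t(x)=\frac12x^\top A_tx$ with $A_tg=0$ for $t\ge1$. Then $\phi_t=-\eta_0g$ and $G_t=A_t(\theta_t-\phi_t)$ for $t\ge1$.

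Let $q\to\infty$. Induction gives $v_t=O(v_0/q)$ for $t\ge1$, so only the first noise increment contributes at order $v$. Let $H$ be an orthogonal projector of rank $p$ with $Hg=0$, and suppose that

$$H(I-\eta_{T-1}A_{T-1})\cdots(I-\eta_1A_1)=cH.$$

Then $\mathbb E\|H\Delta\|^2/v\to c^2p$ and $\mathbb E\|H(m+\xi)\|^2/v\to p$. Inequality (4), in its equivalent form (12), forces

$$|c^2-1|\le2\sqrt{k/p}+k/p. \tag{17}$$

For part 1, take $p=r$ and $A_t=-LH$. Then $c=\prod_{t\ge1}(1+\eta_tL)=1+\Gamma$, and (17) gives $k\ge r\Gamma^2$.

For part 2, take $T-1=n=\lceil\Gamma\rceil$ and $\eta_tL=\gamma=\Gamma/n$. Let $A_t=L\Pi_t$ for mutually orthogonal rank-$r$ projectors $\Pi_t$ that annihilate $g$, and let $H=\sum_t\Pi_t$. Then $p=rn$ and $c=1-\gamma$, so $|c^2-1|\ge\gamma$. By (17), $\sqrt{k/p}\ge\gamma/3$. Thus $k\ge r\Gamma^2/(9n)\ge r\min\{\Gamma,\Gamma^2\}/18$. ∎

### D.8 Proofs of Theorems 4.4 and C.1

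For Theorem 4.4, apply Lemma D.3 with $D=B_0=I$, $h_0=f_0$ and $B_t=I-\eta_tA_t$ for $t\ge1$. The noise $\xi_T=\sum_tJ_t(X_t+Y_t)$ is centered, with covariance $\sum_tJ_t(R_t+v_tI)J_t^\top$. The remainder has second moment at most $576r\Gamma^2v$. Now use (12) with $y=m+\xi_T$.

For Theorem C.1, apply (6) independently in each block, including the scale factor from $D$. This gives the stated covariance. Given the past and all the block variables $\chi_{t,i}$, the concatenated vector $X_t$ is Gaussian. Bounding a maximum over blocks by a sum, we have

$$\sum_t\mathbb E\|\Sigma_t\|_{\rm op}\le\sum_iv^{(i)},\qquad \sum_t\mathbb E\|Y_t\|^2=3\sum_iv^{(i)}.$$

Apply Lemma D.3 with $B_t=I$. ∎

### D.9 Proofs of Theorem 5.1 and Corollary 5.2

Since $\epsilon\le\frac12$, (5) gives $\sqrt v\le2\sigma$. By (3) and (7),

$$\Delta=m+\sum_ta_tw_t+e,\qquad \|e\|_{L^2}\le2K\sigma. \tag{18}$$

Let $\bar a_t=\eta_t\sqrt{\chi_t}\|g_t\|/q$ and $\bar\sigma^2=\sum_t\bar a_t^2$. Then $\sum_t\bar a_tw_t=\bar\sigma w$, where $w$ is standard Gaussian and independent of $\bar\sigma$. From (13) and the moments of $\chi_q^2$,

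$$\sum_t\mathbb E(a_t-\bar a_t)^2\le4\epsilon^2\sigma^2,\qquad \mathbb E\bar\sigma^2=\sigma^2,\qquad \operatorname{Var}\bar\sigma^2=\nu^2\sigma^4. \tag{19}$$

First remove $e$. By Taylor's inequality and Lemma 3.2, this changes $\mathbb Eh$ by at most

$$2K\sigma\big(\|\nabla h(\phi_T)\|+22L_h\sqrt{r_hv}\big)+2K^2L_h\sigma^2.$$

We can reduce the middle contribution by using the sharper bound $\|e\|_{L^2}\le(\sqrt k+\sqrt3)\sqrt v$ and comparing with the Gaussian sum directly, as follows. If $a\ge0$ is fixed and $w'$ is standard Gaussian, (8) shows that $a^2\mapsto\mathbb Eh(x+aw')$ is $r_hL_h/2$-Lipschitz. Replace $a_t$ by $\bar a_t$ one step at a time, through the hybrids $\sum_{i<t}a_iw_i+\sum_{i\ge t}\bar a_iw_i$. At step $t$, the vector $w_t$ is independent of $a_t$, $\bar a_t$ and all other terms. The total change in $\mathbb Eh$ is therefore at most

$$\frac{r_hL_h}2\sum_t\mathbb E|a_t^2-\bar a_t^2|\le\frac{r_hL_h}2\,\epsilon\sqrt v\,(\sqrt v+\sigma).$$

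Replacing $\bar\sigma$ by $\sigma$ costs at most $r_hL_h\nu\sigma^2/2$.

It remains to collect constants. Put $x=\sqrt v/\sigma\le(1-\epsilon)^{-1}\le2$. Keeping $\|e\|_{L^2}\le Kx\sigma$ in the first estimate, the three errors sum to at most

$$2K\sigma\|\nabla h(\phi_T)\|+L_h\sigma^2\Big[22Kx^2\sqrt{r_h}+\tfrac12K^2x^2+\tfrac12\big(\epsilon x(x+1)+\nu\big)r_h\Big]. \tag{20}$$

If $x^2\le2$, this is at most the bound in Theorem 5.1.

Suppose instead that $x^2>2$, so that $\epsilon>1-2^{-1/2}>\frac14$. The coefficient $22Kx^2\sqrt{r_h}$ came from the cross term $\mathbb E\langle\nabla h(\phi_T+\Xi)-\nabla h(\phi_T),e\rangle$, where $\Xi=\sum_ta_tw_t$. For the isotropic sum $\Xi$, Lemma 3.2 holds with $11$ in place of $22$, as we now verify.

Write $\Xi=W(V_T)$ as in Section D.5, and let $P_s$ denote convolution with $\mathcal N(0,sI)$. On each interval $[4^j,4^{j+1}]$, the process $(P_{4^{j+1}-s}\nabla h)(\phi_T+W(s))$ is a martingale. By Itô's formula, its total quadratic variation grows at rate at most $r_hL_h^2$. By Lemma D.1, it differs from $\nabla h(\phi_T+W(s))$ by at most $L_h\sqrt{6r_h}\,2^j$.

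Sum the increments over the intervals with $4^j<V_T$, stopping at $V_T$. The martingale part has $L^2$ norm at most $L_h\sqrt{r_hv}$. The endpoint errors total at most $4L_h\sqrt{6r_hV_T}$. Since $1+4\sqrt6<11$, the first term in the bracket of (20) may be replaced by $11Kx^2\sqrt{r_h}\le44K\sqrt{r_h}$. With $x\le2$, this proves Theorem 5.1 in all cases.

In Corollary 5.2, $K=O(1)$, $\sigma^2=O(N^{-1})$, $\epsilon=O(N^{-1/2})$ and $\nu\sigma^2=O(N^{-3/2})$. The theorem gives an error of $O(N^{-1/2})$ for both losses. For $f$, (8) also gives $|\mathbb Ef(\phi_T+\sigma w)-f(\phi_T)|\le rL\sigma^2/2$. ∎

### D.10 Proof of Proposition B.1

We have $|\bar\sigma-\sigma|\le|\bar\sigma^2-\sigma^2|/\sigma$. Equations (18) and (19), with martingale orthogonality, give

$$\|H^{1/2}(\Delta-m-\sigma w)\|_{L^2}\le2K\sigma\sqrt{\|H\|_{\rm op}}+(2\epsilon+\nu)\sigma\sqrt{\operatorname{tr}H}.$$

The variable $F=\|H^{1/2}(m+\sigma w)\|$ has second moment $\mathcal R^2$. By the Poincaré inequality, its variance is at most $\sigma^2\|H\|_{\rm op}$. Hence

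$$\mathbb E(F-\mathcal R)^2=2\mathcal R(\mathcal R-\mathbb EF)\le2\operatorname{Var}F\le2\sigma^2\|H\|_{\rm op}.$$

Add the two $L^2$ bounds, use $\sigma\sqrt{\operatorname{tr}H}\le\mathcal R$ and $\sqrt2\le K$, and apply Markov's inequality to the square. ∎

### D.11 Proof of Proposition B.2

*Size of a finite difference.* Fix a current point $x$ and put $G=\nabla f_t(x)$. Let $s=s(z)$ be the finite difference along $z$. The function $s(z)-\langle G,z\rangle$ is odd and has gradient

$$\tfrac12\big(\nabla f_t(x+\mu z)+\nabla f_t(x-\mu z)\big)-G.$$

The variable $\|\nabla f_t(x+\mu z)-G\|$ is $\mu L$-Lipschitz in $z$, and its $L^2$ norm is at most $\mu L\sqrt{3r}$ by Lemma D.1. Concentration and the $L^4$ Poincaré inequality give $\|s-\langle G,z\rangle\|_{L^4}\le C\mu L\sqrt r$. Therefore

$$\ell:=\|s\|_{L^4}\le C\big(\|s\|_{L^2}+\mu L\sqrt r\big). \tag{21}$$

*Separating the weight from the direction.* The case $\ell=0$ is trivial. Otherwise, round $s$ toward zero to a multiple $\tilde s$ of $\alpha=\ell/\sqrt d$, and put $p_j=\mathbb P(\tilde s=j\alpha)$.

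Given $\tilde s=j\alpha$, the law of $z$ has relative entropy $\log(1/p_j)$. The transport inequality provides a conditionally standard Gaussian $w$ with $\mathbb E[\|z-w\|^2\mid\tilde s=j\alpha]\le2\log(1/p_j)$. Draw $s'$ from the law of $s$ given $\tilde s$, conditionally independently of $(z,w)$. Then $s'$ has the law of $s$ and is independent of $w$. Write

$$sz-s'w=(s-\tilde s)z+\tilde s(z-w)+(\tilde s-s')w.$$

The outer terms have $L^2$ norm at most $\ell$. For $j\ne0$, the inequality $\log a\le a$ gives

$$\log(1/p_j)\le2\log d+\frac{2j^2}d+\frac1{p_jj^4}.$$

Multiply by $2p_jj^2\alpha^2$ and sum, using $\mathbb E\tilde s^2\le\ell^2$ and $\mathbb E\tilde s^4\le\ell^4$. This bounds the middle term, and we obtain

$$\mathbb E\|sz-s'w\|^2\le C\ell^2\log(2d). \tag{22}$$

*Following the run.* Perform this coupling independently for each query, given the past. Optimal couplings can be chosen measurably in the current point [21, Corollary 5.22]. Since $\mathbb E[sz]=\nabla f_t^\mu(x)$ [15], the run takes the form of Lemma D.3, with $h_t=f_t^\mu$ and

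$$X_t=-\frac{\eta_t}q\sum_is'_{t,i}w_{t,i},\qquad Y_t=-\frac{\eta_t}q\sum_i\big(s_{t,i}z_{t,i}-s'_{t,i}w_{t,i}-\nabla f_t^\mu(\hat\theta_t)\big).$$

Given the past and the $s'_{t,i}$, the vector $X_t$ is isotropic Gaussian. The sum $\hat\xi=\sum_tX_t$ has covariance $\hat vI$, and $\sum_t\mathbb E\|\Sigma_t\|_{\rm op}=\hat v$. Given the past, the summands of $Y_t$ are independent and centered. By (21) and (22),

$$\sum_t\mathbb E\|Y_t\|^2\le C\log(2d)\Big(\hat v+\frac{\mu^2rL^2}q\sum_t\eta_t^2\Big).$$

Smoothing preserves $\mathcal S(L,r)$ and does not increase $\rho_t$. Let $\hat b$ be the remainder from Lemma D.3 plus $\sum_tY_t$. This proves the first bound.

Finally, Lemma D.1 gives $\|\nabla f_t^\mu-\nabla f_t\|\le\mu L\sqrt{2r}$ everywhere. Hence

$$\|m^\mu-m\|\le\mu\sqrt{2r}\Big(\Gamma+\eta_0L\prod_{t\ge1}\rho_t\Big).$$

Since $\rho_t-1\le\eta_tL$, telescoping gives $\prod_{t\ge1}\rho_t\le1+\Gamma$. This proves the second bound. ∎
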